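\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{$\Theta(\log\log T)$ Projections for Stochastic Optimization\\ over Semialgebraic Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projecting onto the feasible domain is often the most expensive step of stochastic optimization. For smooth and strongly convex objectives, the best known algorithms that see the domain only through projections use $O(\log T)$ of them to reach the optimal $O(1/T)$ rate. We give an algorithm that reaches this rate with $O(\log\log T)$ projections in expectation on every closed convex semialgebraic domain, including the positive semidefinite cone and the trace norm ball. It needs no description of the domain and queries gradients only at feasible points. The bound is uniform over all smooth and strongly convex objectives, with no nondegeneracy assumption. We prove a matching lower bound for the positive semidefinite cone and for every compact semialgebraic domain that is not a polytope. Thus the projection complexity of a compact semialgebraic domain is either bounded or $\Theta(\log\log T)$. If smoothness or semialgebraicity is dropped, exponentially more projections can be necessary.
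\end{abstract}

\section{Introduction}
We consider the problem
\[
\min_{w\in\D}F(w),
\]
where $\D\subseteq\R^d$ is closed and convex, and $F$ is accessed through an oracle that returns a stochastic gradient at any point of $\D$. For strongly convex $F$, the best possible excess risk after $T$ oracle calls is of order $1/T$ \citep{agarwal,hazan}. Stochastic gradient descent pays for this rate with $T$ projections. On the positive semidefinite (PSD) cone or the trace norm ball, each of them is a matrix decomposition.

\citet{zhang} showed that when $F$ is also smooth, with condition number $\kappa$, only $O(\kappa\log T)$ projections are needed. Acceleration lowers $\kappa$ to $\sqrt\kappa$. The factor $\log T$ looks harder to remove, since even with exact gradients a first-order method needs that many steps to reach accuracy $1/T$. But this argument counts steps, and a step need not involve a new projection. This leaves two questions.
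\begin{enumerate}
\item On domains such as the PSD cone, can the optimal rate be reached with $o(\log T)$ projections, without querying outside the domain and without any other access to it?
\item On which domains must the number of projections grow with $T$, and how fast?
\end{enumerate}

We answer both questions for semialgebraic domains, that is, sets described by finitely many polynomial inequalities. They include the feasible sets of all semidefinite programs. On each such domain $O(\log\log T)$ projections suffice. If the domain is compact, this many are necessary unless it is a polytope.

The algorithm uses a few projections to build a local replacement for the projection map, and then takes many gradient steps with the replacement. There are two main difficulties. First, the objective is arbitrary, so the solution may lie arbitrarily close to a singularity of the projection map, and local convergence theory gives no uniform bound. We prove that around every point, linearization of the projection fails only near a bounded number of scales. Second, a linearized projection returns infeasible points, where the oracle is undefined. We show how to find $O(d^2)$ feasible points whose convex hull passes much closer to the unknown solution than the current iterate. The lower bound shows that the need to keep refining such a hull is a real obstruction.

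\section{Related Work}
We review the three lines of work closest to this paper.

\subsection{Algorithms with few projections}
The method of \citet{zhang} combines growing mini-batches with extra-gradient steps. Using instead the restarted accelerated method of \citet{lan} and \citet{ghadimi} gives $O(\sqrt\kappa\log T)$ projections. To our knowledge, no $o(\log T)$ bound was known in this model, even for the PSD cone.

Other methods work in stronger models. Those of \citet{mahdavi}, \citet{chen} and \citet{yang} need one or logarithmically many projections, but they evaluate a constraint function at every step and query gradients outside $\D$. \citet{mopes} treat nonsmooth objectives with $O(\sqrt T)$ projections, again with queries outside $\D$.

\subsection{Semismooth Newton methods}
Newton's method converges superlinearly near a regular solution of a semismooth equation \citep{qisun}. The PSD projection is strongly semismooth \citep{sunsun}, and every Lipschitz semialgebraic map is semismooth at each point \citep{bolte}. The closest algorithm to ours is that of \citet{charisopoulos}, which converges superlinearly on sharp semismooth functions with known optimal value. We borrow two of its ideas: collecting up to $d$ linearizations, each of which either makes progress or raises a rank, and pairing such steps with a linearly convergent fallback.

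These results are local, with constants that depend on the solution, and they require the whole problem to be semismooth. In our setting $\nabla F$ is merely Lipschitz, is observed with noise, and is unavailable outside $\D$. Our uniform version of semismoothness adapts the curve-length argument of \citet{kurdyka}.

\subsection{Lower bounds}
Lower bounds for linear minimization and sparse projection oracles typically let the dimension grow with the number of calls or with the condition number \citep{jaggi,garber,aggarwal}. Ours hold on a single fixed domain. Their nested perturbations are in the spirit of \citet{nemirovski} and \citet{duchi}. The latter obtain a doubly logarithmic bound for a different resource, the number of adaptive rounds of noisy queries. Our bounds allow exact gradients and unlimited adaptivity.

\section{Stochastic Optimization over Semialgebraic Domains}
\subsection{Preliminaries}
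Norms are Euclidean (Frobenius for matrices), and logarithms are natural unless a base is shown. We write $\Pi$ for the projection onto $\D$, $\Pi'$ for its Jacobian where it exists, and $w_0=\Pi(0)$. The objective is $L$-smooth and $\lambda$-strongly convex: for $w,w'\in\D$,
\[
\|\nabla F(w)-\nabla F(w')\|\le L\|w-w'\|,\qquad
F(w')\ge F(w)+\ip{\nabla F(w)}{w'-w}+\tfrac\lambda2\|w'-w\|^2 .
\]
Let $\kappa=L/\lambda$, and let $w_*$ be the minimizer. We assume that $\|\nabla F(w_0)\|\le G$. We also assume that, given the past, the noise $\hat g(w)-\nabla F(w)$ of each oracle call has mean zero, second moment at most $G^2$, and norm at most $2G$. These conditions follow from the assumption $\|\hat g(w)\|\le G$ of \citet{zhang}, and they also allow unbounded domains.

Strong convexity and the optimality of $w_*$ give
\begin{equation}\label{eq:basic}
\tfrac\lambda2\|w-w_*\|^2\le F(w)-F(w_*)\quad(w\in\D),\qquad \|w_0-w_*\|\le G/\lambda .
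\end{equation}
Put $\eta=\lambda/L^2$, $K=2\kappa^2$ and $\phi(w)=w-\eta\nabla F(w)$. Since $1-2\eta\lambda+\eta^2L^2\le(1-1/K)^2$, we have on $\D$
\begin{equation}\label{eq:contract}
\|\phi(w)-\phi(w')\|\le(1-1/K)\|w-w'\|,\qquad w_*=\Pi(\phi(w_*)).
\end{equation}

\begin{definition}
An algorithm is \emph{feasible} if each of its gradient queries, and its output, lies in the convex hull of the points returned so far by $\Pi$.
\end{definition}
An algorithm that sees the domain only through projections and may never leave it has no other choice. Indeed, the hull is itself a domain, and it would have produced the same answers. \citet{aggarwal} makes the analogous observation for linear minimization oracles.

The next definition isolates the property of $\D$ that we use. If $\Pi$ is differentiable at $z$, let
\[
\err(p,z)=\|\Pi(z)+\Pi'(z)(p-z)-\Pi(p)\| .
\]
\begin{definition}\label{def:regular}
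Let $m\ge1$, $0<a\le1$ and $C\ge1$. The domain $\D$ is \emph{$(m,a,C)$-regular} if every $p\in\R^d$ has a set $S(p)\subset(0,\infty)$ of at most $m$ \emph{critical scales} with the following property. Whenever $R>0$, $t\ge1$ and $S(p)\cap(R/t,Rt)=\emptyset$,
\[
\err(p,z)\le Ct^{-a}R
\]
at every point $z$ of differentiability with $\|z-p\|\le R$.
\end{definition}
The critical scales may depend on $p$ in any way, but the three constants may not.

\subsection{The Algorithm}
The algorithm has three subroutines. The first is the accelerated method of \citet{lan} with mini-batches.

\medskip\noindent
\textbf{Pass$(w,B)$.} Let $M=\lceil12\sqrt\kappa\rceil$ and $x_0=v_0=w$. For $t=1,\dots,M$, with $\theta_t=2/(t+1)$, set
\[
y_t=(1-\theta_t)x_{t-1}+\theta_tv_{t-1},\quad
v_t=\Pi\Big(v_{t-1}-\frac{t}{4L}\bar g_t\Big),\quad
x_t=(1-\theta_t)x_{t-1}+\theta_tv_t ,
\]
where $\bar g_t$ is the average of $B$ oracle calls at $y_t$. Return $x_M$.

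\medskip
The second linearizes $\Pi$ by finite differences. Its step length is random, so that it is unlikely to be near a critical scale.

\medskip\noindent
\textbf{Tangent$(v,r)$.} Draw $z$ uniformly from the axis-parallel cube of side $r/T$ centered at $v$. Independently, draw $h\in[r/T^3,r/T^2]$ with $\log h$ uniform. Form the matrix with columns $(\Pi(z+he_i)-\Pi(z))/h$, $i=1,\dots,d$, and clip its singular values at $1$ to obtain $J$. Return the nonexpansive affine map $y\mapsto\Pi(z)+J(y-z)$.

\medskip
The third, Algorithm~\ref{alg:model}, builds the replacement for $\Pi$. It needs to be accurate only at the unknown point $p=\phi(w_*)$. It maintains an affine subspace passing near $p$, and it tests a linearization $P$ at the vertices of a cross-polytope in that subspace. If $P$ is accurate at all the vertices, the hull of their projections passes near $\Pi(p)$. Otherwise, a linearization at the worst vertex disagrees with $P$ there but nearly agrees with it at $p$. This gives a linear equation for $p$ and lowers the dimension.

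\begin{algorithm}[ht]
\caption{Model$(c,r)$}\label{alg:model}
\begin{algorithmic}[1]
\STATE $P=\text{Tangent}(c,r)$ and $\A_0=\R^d$
\FOR{$k=0$ to $d$}
\STATE Let $c_k$ be the point of $\A_k$ nearest to $c$, and $b_1,\dots,b_{d-k}$ an orthonormal basis of $\A_k-c_k$
\STATE Compute $\Pi(v)$ for all $v\in V_k=\{c_k\}\cup\{c_k\pm\sqrt d\,r\,b_i:1\le i\le d-k\}$
\STATE If $k=d$, exit the loop
\STATE Choose $v\in V_k$ attaining $\mu_k=\max_{v\in V_k}\|\Pi(v)-P(v)\|$, and let $P_v=\text{Tangent}(v,r)$
\STATE Let $\ell(y)=\ip{\Pi(v)-P(v)}{P_v(y)-P(y)}$. If $\ell$ is constant on $\A_k$, exit the loop
\STATE $\A_{k+1}=\{y\in\A_k:\ell(y)=0\}$
\ENDFOR
\STATE Let $Q$ be the convex hull of all the points computed in Step 4
\STATE {\bfseries Return:} the map $\Psi$ that sends $y$ to the point of $Q$ nearest to $P(y)$
\end{algorithmic}
\end{algorithm}

Model calls Tangent at most $d+1$ times and makes at most $2(d+1)^2$ projections. The map $\Psi$ is nonexpansive and takes feasible values. Evaluating it is a quadratic program in at most $(d+1)^2$ variables and needs no access to $\D$.

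The full method is Algorithm~\ref{alg:main}. Its parameters are
\begin{gather*}
M'=\lceil K\log T\rceil,\qquad U=\lceil\log T\rceil(M+M'+2),\qquad B=\Big\lfloor\frac{T}{2U}\Big\rfloor,\qquad \nu=\Big\lceil\frac{(d+1)^2}{M}\Big\rceil,\\
\eps=\frac{5G}{\lambda}\sqrt{\frac{\log T}{B}},\qquad r_{\min}=8K^2\eps,\qquad \Lambda=6500K^4U\log T,\qquad I=\lceil\log_{16}\Lambda\rceil .
\end{gather*}
We write $\tilde\phi(w)=w-\eta\bar g$, where $\bar g$ is the average of $B$ fresh oracle calls at $w$.

\begin{algorithm}[ht]
\caption{$\log\log T$ Projections}\label{alg:main}
\begin{algorithmic}[1]
\STATE $w=w_0$, $r=G/\lambda$ and $k=0$
\WHILE{$r>r_{\min}$}
\STATE $w=\text{Pass}(w,B)$, $r=r/2$ and $k=k+1$
\IF{$\nu$ divides $k$}
\STATE $\Psi=\text{Model}(\tilde\phi(w),2r)$
\STATE Starting from $u=w$, repeat $u=\Psi(\tilde\phi(u))$ a total of $M'$ times
\STATE $r'=K\big(\|u-\Pi(\tilde\phi(u))\|+\eps\big)$
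\STATE If $r'<r$, set $w=u$ and $r=r'$
\ENDIF
\ENDWHILE
\STATE If $\|w-w_0\|>2G/\lambda$, set $w=w_0$
\STATE For $i=1,\dots,I$, set $w=\text{Pass}(w,B_i)$ with $B_i=\lfloor 2^{i-I-2}T/M\rfloor$
\STATE {\bfseries Return:} $w$
\end{algorithmic}
\end{algorithm}

The {\bfseries while} loop maintains a bound $r$ on $\|w-w_*\|$ and halves it in every round. Steps 5--8, which we call a \emph{jump}, try to reduce it by much more. The loop stops within a polylogarithmic factor of the statistical accuracy, and Step 12 removes that factor.

\subsection{The main results}
\begin{theorem}\label{thm:upper}
Let $\D\subseteq\R^d$ be nonempty, closed and convex, and let $T\ge C_0\kappa^4$, where $C_0$ is an absolute constant. Algorithm~\ref{alg:main} is feasible, makes at most $T$ oracle calls and $O(\sqrt\kappa\log T)$ projections, and returns $w$ with
\[
\E[F(w)-F(w_*)]\le\frac{310\,G^2}{\lambda T}.
\]
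If $\D$ is $(m,a,C)$-regular, the expected number of projections is
\begin{equation}\label{eq:count}
O\Big(\frac{md}{a}\,(d^2+\sqrt\kappa)\,\big(\log\log T+d^2\log(2C\kappa d)\big)\Big).
\end{equation}
The implied constants are absolute. Every semialgebraic $\D$ is regular, and the cone of $n\times n$ PSD matrices is $(n,1,n+4)$-regular.
\end{theorem}

On a semialgebraic domain the count is therefore at most $C_\D\sqrt\kappa\,(\log\log T+\log\kappa)$, where $C_\D$ depends only on $\D$. The algorithm is not told $m$, $a$ or $C$. The next theorem shows that the dependence on $T$ is optimal. In it, ``worst case'' refers to all problems with the given $\D$, $\lambda$, $L$ and $G$.

\begin{theorem}\label{thm:lower}
Let $\D$ be a compact convex semialgebraic set that is not a polytope, and let $\kappa\ge3$ and $G\ge3\lambda\diam(\D)$. There is $c_\D>0$ such that every feasible randomized algorithm whose worst-case expected excess risk is $T^{-\Omega(1)}$ makes, in the worst case, at least
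\[
(c_\D-o(1))\log\log T
\]
projections in expectation. This holds even if the algorithm knows $\D$ and may ask for any number of exact values and gradients.

For $n\ge2$, one can take $c_\D=(n-1)/\log n$ for the Euclidean unit ball of $\R^n$ and for the trace norm unit ball of $n\times n$ matrices. The same bound holds for the $n\times n$ PSD cone when $G\ge3\lambda$.
\end{theorem}

Let $N_\D(T)$ be the least worst-case expected number of projections with which a feasible algorithm, possibly designed for $\D$, attains the risk bound of Theorem~\ref{thm:upper} in $T$ oracle calls. On a polytope, such an algorithm can project the vertices once and then work in their hull. We obtain a complete classification.

\begin{corollary}
Let $\D$ be compact, convex and semialgebraic, and fix $\kappa\ge3$ and $G\ge3\lambda\diam(\D)$. Then $N_\D(T)=O(1)$ if $\D$ is a polytope, and $N_\D(T)=\Theta(\log\log T)$ otherwise.
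\end{corollary}

Both hypotheses behind the upper bound are needed, already in the plane.

\begin{theorem}\label{thm:needed}
Consider feasible algorithms, with the same powers as in Theorem~\ref{thm:lower}, whose worst-case expected excess risk is $O(1/T)$.
\begin{enumerate}
\item[(a)] There is a compact convex $\D\subset\R^2$ on which, for $\kappa\ge3$ and $G\ge3\lambda\diam(\D)$, they need $\Omega(\sqrt{\log T/\log\log T})$ projections in expectation.
\item[(b)] On the unit disc, for $1$-strongly convex and $4$-Lipschitz objectives given by a subgradient oracle, they need $\Omega(\log T/\log\log T)$ projections in expectation.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} These results count accesses to the domain, and we do not claim a practical speedup. For the PSD cone and fixed $\kappa$, the coefficient of $\log\log T$ in \eqref{eq:count} is $O(n^7)$, so \eqref{eq:count} improves on $O(\log T)$ only when $\log T$ exceeds a polynomial in $n$. By Theorem~\ref{thm:lower}, some polynomial factor is unavoidable.

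\section{Analysis}
This section proves Theorems~\ref{thm:upper} and~\ref{thm:lower}. The proofs of Lemmas~\ref{lem:psd} and~\ref{lem:pass} and of Theorem~\ref{thm:needed} are in the appendix.

We use the following facts from real algebraic geometry \citep{bcr,vdd}.
\begin{itemize}
\item Sets and functions defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
\item Outside finitely many points, a semialgebraic function of one variable is locally $C^1$ and either constant or strictly monotone. If it tends to $0$ as $t\to\infty$, it is $O(t^{-a})$ for some $a>0$.
\item The sets in a semialgebraic family of finite sets have bounded size. An infinite semialgebraic set contains a $C^1$ semialgebraic arc.
\item (\L ojasiewicz inequality.) If $f,g\ge0$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $f\ge\gamma g^\beta$ for some $\gamma>0$ and $\beta\ge2$.
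\end{itemize}

\subsection{Proof of Theorem~\ref{thm:upper}}
We begin with the regularity of the domain.

\begin{lemma}\label{lem:semialg}
Every nonempty closed convex semialgebraic set is $(m,a,C)$-regular for some $m$, $a$ and $C$.
\end{lemma}
\begin{proof}
Let $E(p,r)$ be the supremum of $\err(p,z)/r$ over the points $z$ of differentiability with $\|z-p\|=r$, and let it be $0$ if there are none. This function is semialgebraic, and $E\le2$ because $\Pi$ is nonexpansive. Choose a semialgebraic unit vector $u(p,r)$ such that, whenever $E(p,r)>0$, the point $z=p+ru$ is a point of differentiability with $\err(p,z)\ge rE(p,r)/2$. Let
\[
v(p,r)=\big(\Pi(p+ru(p,r))-\Pi(p)\big)/r,\qquad\text{so that }\|v\|\le1 .
\]
Let $S(p)$ be the set of $r>0$ that have no neighborhood on which $E(p,\cdot)$ and all the coordinates of $u(p,\cdot)$ and $v(p,\cdot)$ are $C^1$ and each constant or strictly monotone. These sets are finite and form a semialgebraic family, so their sizes are at most some $m$.

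Fix $p$ and an open interval that misses $S(p)$. All the above functions are monotone on it. Where $E>0$, differentiating $rv=\Pi(p+ru)-\Pi(p)$ in $r$ gives $v+rv'=\Pi'(z)(u+ru')$. Hence
\[
\frac{E}{2}\le\frac{\err(p,z)}{r}=\|v-\Pi'(z)u\|\le r\big(\|u'\|+\|v'\|\big).
\]
Each of the $2d$ coordinates of $u$ and $v$ has variation at most $2$. So $\int E\,dr/r\le8d$ over the interval.

For $t>1$, define
\[
\omega(t)=\sup\{E(p,r):\ p\in\R^d,\ r>0,\ S(p)\cap(r/t,rt)=\emptyset\}.
\]
For such a pair $(p,r)$, monotonicity gives $E(p,\cdot)\ge E(p,r)$ on $(r/t,r)$ or on $(r,rt)$. Therefore $\omega(t)\le8d/\log t$. Since $\omega$ is a bounded semialgebraic function that tends to $0$, we have $\omega(t)\le Ct^{-2a}$ for some $C\ge2$ and $a\in(0,1/2]$.

Now suppose $S(p)\cap(R/t,Rt)=\emptyset$, and let $s=\|z-p\|\le R$. If $s\le R/\sqrt t$, then $\err(p,z)\le2R/\sqrt t$. Otherwise $(s/\sqrt t,s\sqrt t)$ misses $S(p)$, and $\err(p,z)\le\omega(\sqrt t)R$. Both bounds are at most $Ct^{-a}R$.
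\end{proof}

For the PSD cone, the critical scales can be identified.

\begin{lemma}\label{lem:psd}
The PSD cone in the space of symmetric $n\times n$ matrices is $(n,1,n+4)$-regular. The critical scales of a matrix are the absolute values of its nonzero eigenvalues.
\end{lemma}

In the next two lemmas, $\D$ is $(m,a,C)$-regular. We say that a call to Tangent is \emph{$t$-accurate} if $\Pi$ is differentiable at its point $z$ and $\|J-\Pi'(z)\|\le\sqrt d\,Ct^{-a}$.

\begin{lemma}\label{lem:tangent}
For $t\ge1$, a call to Tangent fails to be $t$-accurate with probability at most
\[
d\Big(\frac1T+\frac{2m\log t}{\log T}\Big).
\]
\end{lemma}
\begin{proof}
By Rademacher's theorem, $\Pi$ is almost surely differentiable at $z$. Fix $i$. Call a pair $(p,h)$ bad if $\err(p,p-he_i)$ is defined and exceeds $Ct^{-a}h$. For fixed $p$, this forces $\log h$ to lie within $\log t$ of the logarithm of a critical scale. As $\log h$ is uniform on an interval of length $\log T$ and independent of $z$, the pair $(z,h)$ is bad with probability at most $2m\log t/\log T$.

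Given $h$, the laws of $z$ and $z+he_i$ differ by at most $1/T$ in total variation. So $(z+he_i,h)$ is bad with probability at most $1/T+2m\log t/\log T$. If it is not bad, the $i$-th finite difference is within $Ct^{-a}$ of $\Pi'(z)e_i$. We take a union bound over $i$. Clipping does not increase the error, since it is the Frobenius projection onto a convex set that contains $\Pi'(z)$.
\end{proof}

\begin{lemma}\label{lem:model}
Let $\|c-p\|\le r$, $R=4\sqrt d\,r$ and $1\le t\le T$, and suppose $S(p)\cap(R/t,Rt)=\emptyset$. Put
\[
\sigma=8dCt^{-a},\qquad \tau=5\sqrt d\,\sigma^{1/(d+1)} .
\]
If $\tau\le1$ and every call to Tangent in $\mathrm{Model}(c,r)$ is $t$-accurate, then $\|\Psi(p)-\Pi(p)\|\le6\tau r$.
\end{lemma}
\begin{proof}
Consider a call $P_v=\text{Tangent}(v,r)$ with $\|v-p\|\le3\sqrt d\,r$. Its point $z$ satisfies $\|z-v\|\le\sqrt d\,r/(2T)$, so $\|z-p\|\le R$. Hence
\begin{equation}\label{eq:tangent}
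\|P_v(p)-\Pi(p)\|\le(1+\sqrt d)Ct^{-a}R\le\sigma r,\qquad
\|P_v(v)-\Pi(v)\|\le2\|z-v\|\le\sigma r .
\end{equation}
This applies in particular to $P$. Since $\|\Psi(p)-\Pi(p)\|\le\|P(p)-\Pi(p)\|+\dist(\Pi(p),Q)$ and $\sigma\le\tau$, it suffices to show that $\dist(\Pi(p),Q)\le5\tau r$.

Let $p_k$ be the point of $\A_k$ nearest to $p$, and let $\zeta_k=\sigma+\|p-p_k\|/r$. We have $\|p_k-c_k\|\le r$, and thus $p_k\in\conv V_k$. We claim that if $k\le d$ and $\mu_0,\dots,\mu_{k-1}>4\tau r$, then the loop reaches iteration $k$ and
\begin{equation}\label{eq:zeta}
\zeta_k\le\sigma(5\sqrt d/\tau)^k\le\tau .
\end{equation}
The second inequality holds by the choice of $\tau$, and the claim is clear for $k=0$.

Assume the claim for some $k<d$, and suppose $\mu_k>4\tau r$. The vertex $v$ chosen in Step 6 satisfies $\|v-p_k\|\le2\sqrt d\,r$ and $\|v-p\|\le3\sqrt d\,r$, so \eqref{eq:tangent} applies to it. The affine function $\bar\ell=\ell/\mu_k$ is $2$-Lipschitz, and
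\[
\bar\ell(v)\ge\mu_k-\sigma r,\qquad |\bar\ell(p_k)|\le2\sigma r+2\|p-p_k\|=2\zeta_kr .
\]
Thus $\bar\ell(v)-\bar\ell(p_k)>\tau r$, and the slope of $\bar\ell$ on $\A_k$ is at least $\tau/(2\sqrt d)$. So the loop continues, and $\dist(p_k,\A_{k+1})\le4\sqrt d\,\zeta_kr/\tau$. It follows that $\zeta_{k+1}\le5\sqrt d\,\zeta_k/\tau$, which proves the claim.

If $\mu_k>4\tau r$ for all $k<d$, then $\A_d=\{c_d\}$ and $\|c_d-p\|\le\tau r$. The point $\Pi(c_d)\in Q$ is then within $\tau r$ of $\Pi(p)$. Otherwise, take the first $k$ with $\mu_k\le4\tau r$, and write $p_k=\sum_{v\in V_k}\pi_vv$ as a convex combination. Because $P$ is affine, the point $\sum_v\pi_v\Pi(v)\in Q$ is within $\mu_k$ of $P(p_k)$. In turn, $P(p_k)$ is within $\zeta_kr\le\tau r$ of $\Pi(p)$.
\end{proof}

The following guarantee for the accelerated method is standard. We prove it in the appendix for completeness.

\begin{lemma}\label{lem:pass}
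Let $w\in\D$ and $w'=\mathrm{Pass}(w,b)$. Then
\[
\E[F(w')-F(w_*)]\le\frac{\lambda}{32}\|w-w_*\|^2+\frac{MG^2}{5Lb}.
\]
If every averaged gradient has error at most $\lambda\eps$, then $\|w'-w_*\|\le\frac14\|w-w_*\|+8\eps$.
\end{lemma}

We now analyze the {\bfseries while} loop. Since $U=O(\kappa^2\log^2T)$ and $M2^I=O(\kappa^3\log^{3/4}T)$, all batch sizes are at least $1$ when $C_0$ is large enough. Since $G/(\lambda r_{\min})\le\sqrt T/160$, the loop has at most $\log T$ rounds. It therefore uses at most $U$ batches.

Let $\mathcal E$ be the event that each of these batches has error at most $\lambda\eps$. By the inequality of \citet{pinelis}, a sum of $B$ martingale differences in $\R^d$, each of norm at most $2G$, has norm at least $x$ with probability at most $2\exp(-x^2/(8BG^2))$. Hence
\[
\Pr(\mathcal E^c)\le2U/T^3\le2/T^2 .
\]
From now on, $p=\phi(w_*)$, so that $\Pi(p)=w_*$.

\begin{lemma}\label{lem:loop}
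On $\mathcal E$, the loop maintains $\|w-w_*\|\le r$. In every jump, the center passed to Model is within $2r$ of $p$, and
\[
r'\le r_{\min}/2+2K^2\|\Psi(p)-w_*\| .
\]
\end{lemma}
\begin{proof}
On $\mathcal E$, every value of $\tilde\phi$ is within $\eta\lambda\eps\le\eps$ of the corresponding value of $\phi$. The invariant holds at the start by \eqref{eq:basic}. Step 3 preserves it by Lemma~\ref{lem:pass}, because $r_{\min}\ge32\eps$. Step 8 preserves it because \eqref{eq:contract} gives $\|u-w_*\|\le K\|u-\Pi(\phi(u))\|\le r'$. In a jump, $\|\tilde\phi(w)-p\|\le r+\eps\le2r$.

Let $\mu=\|\Psi(p)-w_*\|$. Since $\Psi$ is nonexpansive, each update in Step 6 satisfies
\[
\|\Psi(\tilde\phi(u))-w_*\|\le(1-1/K)\|u-w_*\|+\eps+\mu .
\]
As $(1-1/K)^{M'}r\le r/T\le\eps$, the final $u$ satisfies $\|u-w_*\|\le\eps+K(\eps+\mu)$. Using $K\ge2$, we get $r'\le K(2\|u-w_*\|+2\eps)\le4K^2\eps+2K^2\mu$.
\end{proof}

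\begin{lemma}\label{lem:jumps}
If $\D$ is $(m,a,C)$-regular, the expected number of jumps is
\[
O\Big(\frac{md}{a}\big(\log\log T+d^2\log(2C\kappa d)\big)\Big).
\]
\end{lemma}
\begin{proof}
Define
\[
\alpha=\frac{a}{2(d+1)},\quad \Gamma=240K^2\sqrt d\,(8dC)^{1/(d+1)},\quad \Delta_0=\frac{\log\Gamma}{\alpha}\ge1,\quad H=\frac{\log T}{8md(d+1)} .
\]
If $H<\Delta_0$, there are at most $\log T<8md(d+1)\Delta_0$ jumps, which is within the stated bound. So assume $H\ge\Delta_0$. This implies $T\ge4d(d+1)$.

Let the \emph{position} of a jump be $x=\log(8\sqrt d\,r)$, with $r$ taken at its start. All positions lie in an interval of length $\log T$, and each is at least $\log2$ below the previous one. Let $\Delta$ be the distance from $x$ to $\{\log\rho:\rho\in S(p)\}$, and define $t$ by $\log t=\min(\Delta,H)$. Call the jump \emph{lucky} if all its calls to Tangent are $t$-accurate. By Lemma~\ref{lem:tangent}, a jump is lucky with probability at least $1/2$ given the past. So the expected number of jumps is at most twice the expected number of lucky ones. The event $\mathcal E^c$ contributes at most $2T^{-2}\log T$ to the latter.

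On $\mathcal E$, consider a lucky jump with $\Delta\ge\Delta_0$. The number $\tau$ of Lemma~\ref{lem:model} satisfies $48K^2\tau=\Gamma t^{-2\alpha}\le t^{-\alpha}$, so $\tau\le1$. Lemma~\ref{lem:model}, applied with radius $2r$, and Lemma~\ref{lem:loop} give
\[
r'\le r_{\min}/2+24K^2\tau r\le\max(r_{\min},\,t^{-\alpha}r).
\]
Such a jump either ends the loop or lowers the position by at least $\alpha\min(\Delta,H)$. We now count the lucky jumps in three groups.
\begin{itemize}
\item Those with $\Delta<\Delta_0$ have positions in $m$ intervals of length $2\Delta_0$. There are at most $m(3\Delta_0+1)$ of them.
\item For $j\ge0$, those with $2^j\Delta_0\le\Delta<\min(2^{j+1}\Delta_0,H)$ have positions in $m$ intervals of length $2^{j+2}\Delta_0$, spaced at least $\alpha2^j\Delta_0$ apart. There are at most $m(4/\alpha+1)$ of them for each $j$, and at most $\log_2\log T$ values of $j$ occur.
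\item Those with $\Delta\ge H$ are spaced at least $\alpha H$ apart. There are at most $8md(d+1)/\alpha+1$ of them.
\end{itemize}
Adding the three counts proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every gradient query, and the output, is a convex combination of points returned by $\Pi$. The loop makes at most $UB\le T/2$ oracle calls, and Step 12 makes $M\sum_iB_i\le T/2$.

Let $w^0$ be the point after Step 11. We always have $\|w^0-w_*\|\le3G/\lambda$. On $\mathcal E$, Step 11 changes nothing and $\|w^0-w_*\|\le r_{\min}$. Using $B\ge T/(4U)$, we obtain
\[
\E\|w^0-w_*\|^2\le r_{\min}^2+\frac{18G^2}{\lambda^2T^2}\le\frac{\Lambda G^2}{\lambda^2T}.
\]
Let $X_0=\frac\lambda2\E\|w^0-w_*\|^2$, and let $X_i$ be the expected excess risk after the $i$-th pass of Step 12. We have $B_i\ge2^{i-I-3}T/M$ and $M^2\le169\kappa$. By Lemma~\ref{lem:pass} and \eqref{eq:basic},
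\[
X_i\le\frac{X_{i-1}}{16}+270.4\cdot2^{I-i}\,\frac{G^2}{\lambda T},
\qquad\text{and so}\qquad
X_I\le\Big(\frac12+\frac87\cdot270.4\Big)\frac{G^2}{\lambda T}\le\frac{310\,G^2}{\lambda T}.
\]

Step 12 makes $MI=O(\sqrt\kappa(\log\kappa+\log\log T))$ projections. A jump makes at most $2(d+1)^2+1\le3\nu M$ projections and occurs once in $\nu$ rounds. So the total is always $O(\sqrt\kappa\log T)$. Since $\nu M\le(d+1)^2+M$, a block of $\nu$ rounds costs $O(d^2+\sqrt\kappa)$ projections, and Lemma~\ref{lem:jumps} gives \eqref{eq:count}. The last assertions are Lemmas~\ref{lem:semialg} and~\ref{lem:psd}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
A feasible algorithm learns nothing about $F$ outside its current hull. We exploit this by moving the minimizer repeatedly, each time within a ball that the hull has not yet reached.

\begin{definition}
Fix radii $h_0,h_1,\ldots>0$ with $h_k\le h_{k-1}/100$. Let $c_0,c_1,\dots$ be a random sequence in $\D$ with $c_0$ deterministic and $\|c_k-c_{k-1}\|\le h_{k-1}/100$. The sequence is \emph{$\delta$-evasive} if, whenever each $x_k\in\D$ is a measurable function of $c_0,\dots,c_{k-1}$, with probability at least $1-\delta$,
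\begin{equation}\label{eq:evasive}
\dist\big(c_k,\conv\{x_1,\dots,x_k\}\big)>h_k\qquad\text{for all }k\ge1 .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:hide}
Suppose $\D$ has a $\delta$-evasive sequence, and let $N\ge1$. There is a random $\lambda$-strongly convex and $3\lambda$-smooth function $F$ with $\nabla F(c_{N+1})=0$ and the following property. With probability at least $1-\delta$, any given feasible algorithm with an exact oracle either makes more than $N$ projections or has excess risk at least $\lambda h_N^2/3$.
\end{lemma}
\begin{proof}
Let $\chi$ be a $C^2$ function equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, with $|\chi'|\le4$ and $|\chi''|\le24$. The quintic interpolant has these properties. Define $F_0(w)=\frac12\|w-c_0\|^2$ and
\[
F_{k+1}(w)=F_k(w)-\chi\Big(\frac{\|w-c_k\|}{h_k}\Big)\ip{c_{k+1}-c_k}{w-c_k},\qquad F=2\lambda F_{N+1}.
\]
The Hessian of $F_{k+1}-F_k$ has operator norm at most $(24+8)/100<1/2$, and it is supported on the shell $h_k/2\le\|w-c_k\|\le h_k$. The ball of radius $h_{k+1}$ about $c_{k+1}$ lies within $h_k/50$ of $c_k$, so the balls are nested and the shells are disjoint. Hence the eigenvalues of $\nabla^2F_{N+1}$ lie in $[1/2,3/2]$. Near $c_{N+1}$ all the cutoffs equal $1$, so $\nabla F_{N+1}(w)=w-c_{N+1}$ there. For $k\le N$, we have $F_{N+1}=F_k$ on the open set $\|w-c_k\|>h_k$.

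Fix the random seed of the algorithm. Run it with a modified oracle that answers according to $2\lambda F_k$ when $k$ projections have been made. Let $x_k$ be the result of the $k$-th projection, and repeat the last result if there is no further projection. Then $x_k$ is a function of $c_0,\dots,c_{k-1}$.

Suppose \eqref{eq:evasive} holds. Every query made after exactly $k\le N$ projections is farther than $h_k$ from $c_k$. By induction, the true run and the modified run coincide until the $(N+1)$-th projection. If the algorithm stops before that projection, its output is farther than $h_N$ from $c_N$, and so farther than $0.99h_N$ from $w_*=c_{N+1}$. The claim follows from \eqref{eq:basic}.
\end{proof}

A continuum of exposed points supports an evasive sequence.

\begin{lemma}\label{lem:curved}
Let $c:[-1,1]^q\to\D$ be bi-Lipschitz, with $q\ge1$. Suppose there are $\gamma\in(0,1]$, $\beta\ge2$ and unit vectors $u(s)$ such that
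\begin{equation}\label{eq:exposed}
\ip{u(s)}{c(s)-w}\ge\gamma\|w-c(s)\|^\beta\qquad\text{for all $s$ and all }w\in\D .
\end{equation}
Let $\xi>1$ solve $\xi^{q+1}=\xi^q+\beta-1$. For every $\delta\in(0,1)$ and $b\in(0,1/100]$, there is a $\delta$-evasive sequence in the image of $c$ with $h_0=1$, $\|c_k-c_{k-1}\|\le bh_{k-1}$ and $\log(1/h_k)=O(\xi^k)$.
\end{lemma}
\begin{proof}
Let $s_0=0$, draw $s_k$ uniformly from the cube $s_{k-1}+b_1h_{k-1}[-1,1]^q$, and put $c_k=c(s_k)$. The constant $b_1\le1/2$ is small enough that $\|c_k-c_{k-1}\|\le bh_{k-1}$.

Let $\A$ be an affine subspace of dimension at most $q-1$, and let $0<\theta\le1$. The points within $h_{k-1}$ of $c_{k-1}$ and within $\theta h_{k-1}$ of $\A$ are covered by $O(\theta^{1-q})$ balls of radius $2\theta h_{k-1}$. Since $c$ is bi-Lipschitz, each ball contains $c_k$ with conditional probability $O(\theta^q)$. So there is $C_1\ge1$, independent of $k$ and of the radii, such that
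\[
\Pr\big(\dist(c_k,\A)\le\theta h_{k-1}\ \big|\ c_0,\dots,c_{k-1}\big)\le C_1\theta .
\]
Set $g_j=1$ for $j\le0$, and for $k\ge1$ define
\[
g_k=\frac{\delta2^{-k}}{C_1}\,h_{k-1},\qquad h_k=\frac{\gamma2^{-\beta}}{100}\,g_k\,g_{k-q}^{\beta-1}.
\]
The $g_k$ are nonincreasing, and $h_k\le g_k/100\le h_{k-1}/100$.

At time $k$, call $x_j$ \emph{recent} if $k-q<j\le k$ and \emph{old} if $j\le k-q$. With probability at least $1-\delta$, for every $k$ the point $c_k$ is farther than $g_k$ from the affine hull of the recent points. We show that this event implies \eqref{eq:evasive}. On it, every old point satisfies
\[
\|x_j-c_k\|\ge\|x_j-c_j\|-\|c_j-c_k\|\ge g_j-h_j\ge\rho,\qquad\text{where }\rho=g_{k-q}/2 .
\]
Suppose a convex combination $y=\sum_{j\le k}\pi_jx_j$ has $\|y-c_k\|\le h_k$. Averaging \eqref{eq:exposed} gives $\gamma\sum_j\pi_j\|x_j-c_k\|^\beta\le h_k$. Hence
\[
\sum_{j\text{ old}}\pi_j\|x_j-c_k\|\le\frac{h_k}{\gamma\rho^{\beta-1}}=\frac{g_k}{200},\qquad
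\sum_{j\text{ old}}\pi_j\le\frac{g_k}{200\rho}\le\frac1{100}.
\]
The recent points therefore contribute a vector of norm at least $0.99g_k$ to $y-c_k$. So $\|y-c_k\|\ge0.985g_k>h_k$, a contradiction.

Finally, $l_k=\log(1/g_k)$ satisfies $l_{k+1}=l_k+(\beta-1)l_{k-q}+O(k)$. By the equation for $\xi$, the quantity $\max_{j\le k}l_j\xi^{-j}$ grows by $O(k\xi^{-k})$ at step $k$, so it is bounded. Since $h_k\ge g_{k+1}$, we get $\log(1/h_k)=O(\xi^k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that for every $\delta\in(0,1)$ the domain has a $\delta$-evasive sequence with $\log(1/h_k)=O(\xi^k)$. Take $N=\lfloor(1-\delta)\log\log T/\log\xi\rfloor$, so that $h_N=T^{-o(1)}$. The objectives of Lemma~\ref{lem:hide} are admissible, because $\|\nabla F(w)\|\le3\lambda\|w-c_{N+1}\|$. By Markov's inequality, the excess risk reaches $\lambda h_N^2/3$ with probability $o(1)$. So the expected number of projections, averaged over the objective, is at least $(1-\delta-o(1))N$. As $\delta$ is arbitrary, the theorem holds with $c_\D=1/\log\xi$. It remains to produce the sequences.

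\emph{General domains.} The exposed points of $\D$ form a semialgebraic set. By Straszewicz's theorem they are dense among the extreme points, so there are infinitely many unless $\D$ is a polytope. Take a $C^1$ semialgebraic arc $c(s)$ of exposed points and a semialgebraic choice $u(s)$ of unit exposing vectors. On a suitable closed subinterval, $c$ is bi-Lipschitz and $u$ is continuous. The function $\ip{u(s)}{c(s)-w}$ is nonnegative for $w\in\D$ and vanishes only when $w=c(s)$. The \L ojasiewicz inequality gives \eqref{eq:exposed}, and Lemma~\ref{lem:curved} applies with $q=1$.

\emph{Balls.} If $\D$ lies in the Euclidean unit ball and $\|c(s)\|=1$, then \eqref{eq:exposed} holds with $u=c$, $\gamma=1/2$ and $\beta=2$. For the ball of $\R^n$, let $c(s)=v(s)$ parametrize a small piece of the sphere. For the trace norm ball, let $c(s)=v(s)v(s)^\top$. In both cases $q=n-1$ and $\xi^q(\xi-1)=1$. So $x=\log\xi$ satisfies $xe^{qx}\le1$, which gives $x\le\log(q+1)/q$.

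\emph{The PSD cone.} Apply Lemma~\ref{lem:curved} to $\{W\succeq0:\tr W=1\}$ with $c(s)=v(s)v(s)^\top$ and $b=1/(200\sqrt n)$. We claim that the resulting sequence is evasive in the cone with radii $h_k'=h_k/(2\sqrt n)$. Given PSD matrices $x_j$, let $\bar x_j=x_j/\tr x_j$, or $\bar x_j=c_0$ if $x_j=0$. Suppose $y\in\conv\{x_1,\dots,x_k\}$ is within $h_k'$ of $c_k$. Then $|\tr y-1|\le\sqrt n\,h_k'\le1/2$. The matrix $y/\tr y$ lies in $\conv\{\bar x_1,\dots,\bar x_k\}$ and is within $(1+\sqrt n)h_k'\le h_k$ of $c_k$. This proves the claim. Finally, $\|\nabla F(w_0)\|\le3\lambda$, since $w_0=0$ and $\|c_{N+1}\|=1$.
\end{proof}

\section{Conclusion}
For smooth and strongly convex objectives, the optimal stochastic rate costs $\Theta(\log\log T)$ projections on the PSD cone and on every compact semialgebraic domain other than a polytope. One algorithm attains this order on all these domains without knowing which one it faces.

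Two questions remain open. For the PSD cone at fixed $\kappa$, the coefficient of $\log\log T$ lies between $(n-1)/\log n$ and $O(n^7)$, and we do not know its true order. For objectives with a nonsmooth part, a case raised by \citet{zhang}, Theorem~\ref{thm:needed}(b) rules out a doubly logarithmic bound. We do not know whether $\log T/\log\log T$ is the right order there.

\appendix
\section{Proof of Lemma~\ref{lem:psd}}
Let $P$ have orthonormal eigenvectors $y_k$ and eigenvalues $\alpha_k$, and put $\rho=Rt$. By hypothesis, each $|\alpha_k|$ is at most $R/t$ or at least $\rho$. Let $Z$ be a point of differentiability with $\|Z-P\|\le R$, with orthonormal eigenvectors $u_i$ and eigenvalues $\mu_i$. Write $x_+=\max(x,0)$. No $\mu_i$ is zero, since otherwise $\Pi(Z+su_iu_i^\top)=\Pi(Z)+s_+u_iu_i^\top$ would not be differentiable at $s=0$.

In the basis $(u_i)$, the map $\Pi'(Z)$ multiplies the entry $(i,j)$ by $\Omega_{ij}\in[0,1]$, the divided difference of $x_+$ at $\mu_i$ and $\mu_j$ \citep{sunsun}. In particular, $\Pi'(Z)Z=\Pi(Z)$. Define
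\[
O_{ik}=\ip{u_i}{y_k},\qquad H_{ik}=u_i^\top(Z-P)y_k=(\mu_i-\alpha_k)O_{ik}.
\]
Then $\err(P,Z)=\|\Pi(P)-\Pi'(Z)P\|$ is the norm of the matrix with entries
\[
Y_{ij}=\sum_kO_{ik}O_{jk}\big((\alpha_k)_+-\Omega_{ij}\alpha_k\big).
\]

\emph{Case 1: $\max(|\mu_i|,|\mu_j|)\ge\rho/2$.} Let $\ell$ be the affine function of slope $\Omega_{ij}$ that agrees with $x_+$ at $\mu_i$ and $\mu_j$. We have $\ell(0)=0$ unless $\mu_i\mu_j<0$, and in that case $\sum_kO_{ik}O_{jk}=0$. So we may replace $\Omega_{ij}\alpha_k$ by $\ell(\alpha_k)$ in $Y_{ij}$. For all real $x$,
\[
|x_+-\ell(x)|\le\frac{|x-\mu_i|\,|x-\mu_j|}{\max(|\mu_i|,|\mu_j|)}.
\]
Indeed, if $\mu_i$ and $\mu_j$ have the same sign, the left side is $0$ when $x$ has that sign and $|x|$ otherwise. If $\mu_j<0<\mu_i$, it is $|\mu_j||x-\mu_i|/(\mu_i-\mu_j)$ for $x\ge0$ and $\mu_i|x-\mu_j|/(\mu_i-\mu_j)$ for $x<0$. Therefore $|Y_{ij}|\le(2/\rho)\sum_k|H_{ik}||H_{jk}|$.

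\emph{Case 2: $\max(|\mu_i|,|\mu_j|)<\rho/2$.} We use $|(\alpha_k)_+-\Omega_{ij}\alpha_k|\le|\alpha_k|$. If $|\alpha_k|\ge\rho$, then $|O_{ik}|\le2|H_{ik}|/|\alpha_k|$, and likewise for $j$. So the $k$-th term is at most $(4/\rho)|H_{ik}||H_{jk}|$. By the Cauchy--Schwarz inequality, the remaining terms contribute at most $R/t$.

In both cases, $|Y_{ij}|\le(4/\rho)\sum_k|H_{ik}||H_{jk}|+R/t$. Hence
\[
\|Y\|\le4\|H\|^2/\rho+nR/t\le(n+4)R/t .\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:pass}}
Let $\gamma_t=t/(4L)$ and $A_t=\sum_{j\le t}\gamma_j=t(t+1)/(8L)$, so that $\theta_t=\gamma_t/A_t$ and $LA_t\theta_t^2\le1/2$. Write $\delta_t=\bar g_t-\nabla F(y_t)$ and $f_t=F(x_t)-F(w_*)$. Since $x_t-y_t=\theta_t(v_t-v_{t-1})$, smoothness and convexity give
\[
A_tf_t\le A_{t-1}f_{t-1}+\gamma_t\ip{\nabla F(y_t)}{v_t-w_*}+\tfrac14\|v_t-v_{t-1}\|^2 .
\]
The optimality condition of the projection gives
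\[
\gamma_t\ip{\bar g_t}{v_t-w_*}\le\tfrac12\|v_{t-1}-w_*\|^2-\tfrac12\|v_t-w_*\|^2-\tfrac12\|v_t-v_{t-1}\|^2 .
\]
Let $\Phi_t=A_tf_t+\frac12\|v_t-w_*\|^2$. We combine the two inequalities with $-\gamma_t\ip{\delta_t}{v_t-v_{t-1}}\le\gamma_t^2\|\delta_t\|^2+\frac14\|v_t-v_{t-1}\|^2$ and obtain
\begin{equation}\label{eq:potential}
\Phi_t\le\Phi_{t-1}+\gamma_t^2\|\delta_t\|^2-\gamma_t\ip{\delta_t}{v_{t-1}-w_*}.
\end{equation}
The choice of $M$ ensures that $16\le\lambda A_M\le32$ and $\sum_t\gamma_t^2/A_M=(2M+1)/(12L)\le M/(5L)$.

The last term of \eqref{eq:potential} has mean zero, and $\E\|\delta_t\|^2\le G^2/b$. Summing over $t$ and dividing by $A_M$ proves the first claim.

If $\|\delta_t\|\le\lambda\eps$ for all $t$, then \eqref{eq:potential} gives $\sqrt{\Phi_t}\le\sqrt{\Phi_{t-1}}+\gamma_t\lambda\eps$. By \eqref{eq:basic},
\[
\|x_M-w_*\|\le\sqrt{\frac{2\Phi_M}{\lambda A_M}}\le\frac{\|w-w_*\|}{\sqrt{\lambda A_M}}+\sqrt{2\lambda A_M}\,\eps\le\frac{\|w-w_*\|}{4}+8\eps .\tag*{$\square$}
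\]

\section{Proof of Theorem~\ref{thm:needed}}
\subsection{A domain that is not semialgebraic}
Let $h_0=1$, and for $k\ge1$ put
\[
n_k=20k^3,\qquad a_k=\frac{2^{-k}}{n_1\cdots n_k},\qquad \rho_k=\frac{h_{k-1}}{600n_k},\qquad h_k=\frac{a_k\rho_k}{2}.
\]
Build a tree of real numbers with root $0$, in which a node $s$ of depth $k-1$ has the children $s+3i\rho_k$ for $1\le i\le n_k$. The function
\[
\psi(x)=\sum_{k\ge1}a_k\sum_{s\text{ of depth }k}|x-s|
\]
is convex and $1$-Lipschitz. Let $\D=\{(x,y):|x|\le1,\ \psi(x)\le y\le2\}$. Follow a uniformly random path $s_0,s_1,\dots$ from the root, and put $c_k=(s_k,\psi(s_k))$. Then $\|c_k-c_{k-1}\|\le h_{k-1}/100$.

We check that this sequence is $0.1$-evasive. The first coordinate of each of $x_1,\dots,x_k$ is within $\rho_k$ of at most one child of $s_{k-1}$. So with probability at least $1-\sum_kk/n_k\ge0.9$, for every $k$ none of these coordinates is within $\rho_k$ of $s_k$. There is a line $\ell$ through $c_k$, with slope in $[-1,1]$, such that $\psi(x)\ge\ell(x)+a_k|x-s_k|$. The points $x_1,\dots,x_k$, and hence their hull, lie at least $a_k\rho_k$ above this line. So the hull is at distance at least $a_k\rho_k/\sqrt2>h_k$ from $c_k$.

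We have $\log(1/h_N)=O(N^2\log N)$. So $h_N^2\ge T^{-1/2}$ for some $N=\Omega(\sqrt{\log T/\log\log T})$. Lemma~\ref{lem:hide} and Markov's inequality prove (a).

\subsection{Objectives that are not smooth}
Fix $n\ge2$, and let $b_k=3-k/n$ and $\delta_k=(1000n^3)^{-k}$. Let $c_0$ be a point of the unit circle. For $1\le k\le n$, obtain $c_k$ by rotating $c_{k-1}$ through an independent angle that is uniform on $[-\delta_k,\delta_k]$. Put
\[
v_k=b_{k-1}c_{k-1}-b_kc_k=c_{k-1}/n+b_k(c_{k-1}-c_k),\qquad u_k=v_k/\|v_k\| .
\]
Then $\|u_k-c_{k-1}\|\le6n\delta_k$. Define $\ell_0(w)=-3\ip{c_0}{w}$ and
\[
\ell_k(w)=\ell_{k-1}(w)+\|v_k\|\big(\ip{u_k}{w}-1+32n^2\delta_k^2\big),\qquad
F_k(w)=\tfrac12\|w\|^2+\max_{j\le k}\ell_j(w).
\]
Since $\nabla\ell_k=-b_kc_k$, each $F_k$ is $1$-strongly convex and $4$-Lipschitz on the disc. The objective is $F_n$, and the oracle uses the smallest maximizing index.

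Consider the cap $\mathcal C_k=\{w\in\D:\ell_k(w)\ge\ell_{k-1}(w)\}$. Its complement in $\D$ is convex. It lies within $8n\delta_k$ of $u_k$, and it contains every point of the circle within that distance. Since $\|c_n-c_{k-1}\|\le2\delta_k$, every cap contains $c_n$. So $\ell_n$ attains the maximum at $c_n$, and on $\D$
\begin{equation}\label{eq:growth}
F_n(w)-F_n(c_n)\ge\tfrac12\|w\|^2-\tfrac12+2\big(1-\ip{c_n}{w}\big)\ge\tfrac12\|w-c_n\|^2 .
\end{equation}
Also, for $j>k$, the cap $\mathcal C_j$ lies within $16n\delta_{k+1}$ of $c_k$.

As in Lemma~\ref{lem:hide}, fix the seed and answer according to $F_k$ after $k$ projections. The projected points $x_1,\dots,x_k$ then depend only on $c_0,\dots,c_{k-1}$. Each of them is within $16n\delta_{k+1}$ of $c_k$ with probability at most $8\pi n\delta_{k+1}/\delta_k\le0.03/n^2$. So with probability at least $0.97$, for all $k<j\le n$ the points $x_1,\dots,x_k$ lie outside $\mathcal C_j$, and so does their hull.

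On that event, $\ell_n<\dots<\ell_k$ on the hull of $x_1,\dots,x_k$, so the modified run agrees with the true run until the $n$-th projection. An output $w$ produced with fewer than $n$ projections lies outside $\mathcal C_n$. Since $\|u_n-c_n\|\le7n\delta_n$,
\[
\|w-c_n\|\ge\ip{u_n}{c_n-w}\ge(32-49/2)\,n^2\delta_n^2\ge\delta_n^2 .
\]
By \eqref{eq:growth}, its excess risk is at least $\delta_n^4/2=\exp(-O(n\log n))$. This exceeds $T^{-1/2}$ for some $n=\Omega(\log T/\log\log T)$, and Markov's inequality proves (b). \hfill$\square$

\end{document}
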